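# Generalized Peeling via Euler's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean densest subgraph problem asks for an induced subgraph whose degrees have the largest power mean with exponent $p$. Veldt, Benson, and Kleinberg showed that for every real $p\ge1$, a greedy peeling algorithm comes within a factor $(p+1)^{1/p}$ of the optimum. We give a simpler proof of this theorem. The sum of $p$th powers of induced degrees extends to a function on nonnegative vectors that has a nondecreasing gradient and is homogeneous of degree $p+1$. The guarantee then follows from Euler's identity, with no optimality condition and no term-by-term estimate of the cost of removing a node. The same extension gives supermodularity of the objective's numerator, and the proof applies unchanged to other notions of density.

## 1 Introduction

Peeling is a standard way to find a dense region of a graph: remove the least useful node, repeat until nothing is left, and keep the best subgraph seen. When density means average degree, removing a node of minimum degree at each step achieves at least half of the optimum [1, 2].

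Veldt, Benson, and Kleinberg [12] extended this approach to the average $p$th power of the degrees. Their algorithm, GenPeel, removes the node whose loss does the least damage to the sum of these powers. Their main approximation theorem says that for $p\ge1$ it loses a factor of at most $p+1$, or $(p+1)^{1/p}$ in the $p$-mean. Their proof derives a local optimality condition for the best subgraph, expands the cost of a removal into differences of powers, bounds each difference, and regroups a double sum. Chekuri, Quanrud, and Torres [3] later placed the result in a general theory of supermodular densities. There the ratio is a parameter that must be bounded for each objective.

In this paper we read the ratio directly off the objective. Give each node a nonnegative mass, and let it contribute its own mass times the $p$th power of the mass of its neighborhood. Multiplying all masses by $t$ multiplies the total by $t^{p+1}$. This exponent is the approximation ratio.

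Our contributions are as follows.

- We prove the guarantee of GenPeel for all real $p\ge1$ and arbitrary tie-breaking, using only elementary calculus (Lemma 1 and Theorem 3).
- We obtain supermodularity from the same lemma, so the exact algorithm of [12] needs no separate structural argument.
- We show that the proof gives ratio $q$ for any objective that extends to a function with nondecreasing gradient and degree of homogeneity $q$.

## 2 Technical Preliminaries

Throughout, $G=(V,E)$ is a simple undirected graph on $n\ge1$ nodes, and $p\ge1$ is a real number. We write $\mathcal N(v)$ for the set of neighbors of $v$, and $d_v(S)=|\mathcal N(v)\cap S|$ for $v\in S$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf e_v=\mathbf 1_{\{v\}}$. Vectors are compared coordinatewise.

**The objective.** For nonempty $S\subseteq V$, let
$$
f_p(S)=\frac1{|S|}\sum_{v\in S}d_v(S)^p,\qquad M_p(S)=f_p(S)^{1/p}.
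$$
A $p$-mean densest subgraph is a set maximizing $M_p$, or equivalently $f_p$.

**Generalized peeling.** For $v\in S$, let $\Delta_v(S)$ be the amount by which the numerator $\sum_{u\in S}d_u(S)^p$ drops when $v$ is removed from $S$. GenPeel [12] starts with $S=V$ and repeatedly removes a node minimizing $\Delta_v(S)$, breaking ties arbitrarily. Among the $n$ nonempty sets it visits, including $V$, it returns one with the largest value of $f_p$.

**Euler's identity.** A function $F$ on $\mathbb R_{\ge0}^V$ is *homogeneous of degree $q$* if $F(t\mathbf x)=t^qF(\mathbf x)$ for all $t>0$. If $F$ is also continuously differentiable, differentiating at $t=1$ gives
$$
\sum_{v\in V}x_v\,\partial_vF(\mathbf x)=q\,F(\mathbf x). \tag{1}
$$

## 3 The Homogeneous Extension

For $\mathbf x\in\mathbb R_{\ge0}^V$, define
$$
F(\mathbf x)=\sum_{u\in V}x_u\,y_u^{\,p},\qquad\text{where } y_u=\sum_{w\in\mathcal N(u)}x_w .
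$$
Then $F(\mathbf 1_S)=\sum_{u\in S}d_u(S)^p$, and $F$ is homogeneous of degree $p+1$. Since $p\ge1$, each partial derivative
$$
\partial_vF(\mathbf x)=y_v^{\,p}+p\sum_{u\in\mathcal N(v)}x_u\,y_u^{\,p-1}
$$
is continuous and nondecreasing in $\mathbf x$ on all of $\mathbb R_{\ge0}^V$. (When $p=1$, read $y_u^0$ as $1$.)

**Lemma 1.** *If $v\in R\subseteq S\subseteq V$, then $\Delta_v(R)\le\Delta_v(S)\le\partial_vF(\mathbf 1_S)$.*

*Proof.* For $t\in[0,1]$ we have $\mathbf 0\le\mathbf 1_R-t\mathbf e_v\le\mathbf 1_S-t\mathbf e_v\le\mathbf 1_S$. Apply the nondecreasing function $\partial_vF$ to the last three vectors and integrate over $t$. By the fundamental theorem of calculus, the integrals are $\Delta_v(R)$, $\Delta_v(S)$, and $\partial_vF(\mathbf 1_S)$. ∎

## 4 Algorithms

Lemma 1 serves both algorithms of [12]. We first record its consequence for exact optimization. The peeling guarantee that follows does not depend on that consequence.

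### 4.1 Exact Optimization for $p\ge1$

The first inequality of Lemma 1 says that the marginal values of $h(S)=F(\mathbf 1_S)$ grow with $S$, which means that $h$ is supermodular. For any supermodular $h$ with $h(\emptyset)=0$, a maximizer of $h(S)/|S|$ can be found using at most $n+1$ submodular minimizations, and hence in strongly polynomial time given an oracle for $h$ [8, Theorem 2]. This recovers the following result of [12]. For noninteger $p$, arithmetic on the numbers $d^p$ is counted at unit cost.

**Corollary 2.** *The $p$-mean densest subgraph problem is solvable in polynomial time for $p\ge1$.*

### 4.2 The Peeling Guarantee for $p\ge1$

We show that any set can be emptied one node at a time, with each removal costing at most $p+1$ times the density that GenPeel finds.

**Theorem 3** (Veldt, Benson, and Kleinberg [12]). *Let $p\ge1$ and let $\hat S$ be the output of GenPeel. Every nonempty $T\subseteq V$ satisfies*
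$$
f_p(T)\le(p+1)f_p(\hat S),\qquad\text{that is,}\qquad M_p(T)\le(p+1)^{1/p}M_p(\hat S).
$$

*Proof.* Take any nonempty $R\subseteq V$. Let $v$ be the first node of $R$ that GenPeel removes, and let $S\supseteq R$ be the set it is removed from. By Lemma 1 and Euler's identity (1) at $\mathbf x=\mathbf 1_S$,
$$
\Delta_v(R)\le\Delta_v(S)=\min_{u\in S}\Delta_u(S)\le\frac1{|S|}\sum_{u\in S}\partial_uF(\mathbf 1_S)=(p+1)f_p(S).
$$
Since $f_p(S)\le f_p(\hat S)$, every nonempty set has a node whose removal lowers $F$ by at most $(p+1)f_p(\hat S)$. Emptying $T$ by $|T|$ such removals lowers $F$ from $|T|f_p(T)$ to $0$. Hence $f_p(T)\le(p+1)f_p(\hat S)$. ∎

The factor $p+1$ is best possible for this algorithm [12]. The appendix gives a short verification.

*Differences between the proofs.* We keep two ingredients of [12]: looking at the first peeled node of a set, and bounding a minimum by an average. The remaining steps change as follows.

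- The original proof uses the optimality of $T$ to derive $\Delta_v(T)\ge f_p(T)$. Here $T$ is arbitrary, and we simply add up removal costs.
- It expands $\Delta_v$ and uses two properties of $d^p-(d-1)^p$, namely monotonicity and the upper bound $pd^{p-1}$. Supermodularity is proved separately, through unions and intersections of edge sets. The single comparison in Lemma 1 replaces all of these.
- It finds the constant $p+1$ by counting how often each term occurs in a double sum. Writing out (1) term by term would reproduce that count, but homogeneity gives the answer without doing so.

### 4.3 Other Objectives

The proofs of Lemma 1 and Theorem 3 never mention edges or degrees. Let $F$ be any continuously differentiable function on $\mathbb R_{\ge0}^V$ that is homogeneous of degree $q>0$ and has nondecreasing partial derivatives. The same proofs show that peeling by the smallest drop in $F(\mathbf 1_S)$ returns a set $\hat S$ with
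$$
\frac{F(\mathbf 1_T)}{|T|}\le q\,\frac{F(\mathbf 1_{\hat S})}{|\hat S|}\qquad\text{for all nonempty }T\subseteq V.
$$

The hypotheses can often be checked by inspection. Consider the nonnegative functions whose partial derivatives are continuous, nonnegative, and nondecreasing. This class contains the coordinates $x_v$. By the product and chain rules, it is closed under nonnegative linear combinations, products, and $p$th powers for $p\ge1$. This gives the ratios below, where $K$ ranges over the $k$-cliques of $G$ and $a_{uw}\ge0$ are edge weights.

| Numerator of the objective | Extension $F$ | Ratio $q$ |
|---|---|---|
| Number of $k$-cliques [11] | $\sum_K\prod_{w\in K}x_w$ | $k$ |
| Sum of $p$th powers of weighted degrees | $\sum_u x_u\big(\sum_w a_{uw}x_w\big)^p$ | $p+1$ |
| Sum of $p$th powers of $k$-clique degrees | $\sum_u x_u\big(\sum_{K\ni u}\prod_{w\in K\setminus\{u\}}x_w\big)^p$ | $(k-1)p+1$ |
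| Sum of $(d_u(S)d_v(S))^p$ over induced edges | $\sum_{uv\in E}x_ux_v(y_uy_v)^p$ | $2p+2$ |

## 5 Related Work

The objective, the algorithm, Theorem 3, and its tight example are due to Veldt, Benson, and Kleinberg [12]. The closest later analysis is that of Chekuri, Quanrud, and Torres [3]. They show that for a nonnegative supermodular function $h$ with $h(\emptyset)=0$, peeling loses a factor of at most
$$
c_h=\max_{S:\,h(S)>0}\ \frac{\sum_{v\in S}\big(h(S)-h(S\setminus\{v\})\big)}{h(S)}.
$$
To deduce Theorem 3 from this, one must still prove supermodularity and the bound $c_h\le p+1$. Their framework includes the objectives of Section 4.3, and for these the extension supplies both facts at once. Chekuri and Torres [4] and Fan, Li, and Peng [6] adapt the analyses of [3] and [12], respectively, to faster variants of GenPeel.

The individual tools used here are classical. Bounding the optimum by adding up removal costs is the idea behind Charikar's analysis for $p=1$ [2]. For supermodular functions it corresponds to Edmonds's greedy construction of a base [5], which Harb, Quanrud, and Chekuri [7] use to study iterated peeling. The link between increasing partial derivatives and supermodularity appears in Topkis [10], and functions with nondecreasing gradient are studied under the name *ultramodular* by Marinacci and Montrucchio [9]. What we add is the extension $F$ and the use of its homogeneity to analyze peeling, which we have not seen in earlier work.

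## 6 Conclusion and Discussion

The guarantee of GenPeel rests on two properties of one function. A nondecreasing gradient lets us compare removal costs, and homogeneity determines the ratio. This also shows where the assumption $p\ge1$ matters. For $0<p<1$ the extension is still homogeneous of degree $p+1$, but the factors $y_u^{p-1}$ in its gradient are decreasing. Chekuri and Torres [4] obtain a $1/2$-approximation for $M_p$ in that range by other means. It would be interesting to find one argument that covers both ranges.

## A Tightness of the Guarantee

We verify that the construction of [12] makes Theorem 3 asymptotically tight for each fixed $p\ge1$. For an integer $k\ge3$, let $H=\{1,\dots,k^2\}$, and join $i,j\in H$ when $1\le|i-j|\le k$. Form $G$ by adding $N$ disjoint cliques, each on $r+1$ new nodes, where
$$
r=\left\lceil\frac{2k}{(p+1)^{1/p}}\right\rceil+1,\qquad N=\big\lceil k^2(2k)^p\big\rceil .
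$$

**The peeling order.** Suppose that the current set $S$ contains all the cliques and at least one node of $H$. Let $v$ be the smallest node of $S\cap H$. Within $S$, node $v$ has degree at most $k$, and a neighbor $v+i$ has degree at most $k+i$. Since $d^p-(d-1)^p$ is nonnegative and nondecreasing for $d\ge1$,
$$
\Delta_v(S)\le k^p+\sum_{i=1}^k\big[(k+i)^p-(k+i-1)^p\big]=(2k)^p .
$$
For a clique node $u$, the convexity bound $r^p-(r-1)^p\ge p(r-1)^{p-1}$ gives
$$
\Delta_u(S)=r^p+r\big[r^p-(r-1)^p\big]>(p+1)(r-1)^p\ge(2k)^p .
$$
Thus GenPeel removes all of $H$ before touching a clique, however ties are broken.

**The ratio.** Each clique node contributes at most $r^p$ to the numerator of $f_p$. The nodes of $H$ together contribute at most $k^2(2k)^p\le N$, and any visited set that meets $H$ has at least $N$ nodes. Therefore $f_p(\hat S)\le r^p+1$. On the other hand, $k^2-2k$ nodes of $H$ have degree $2k$, so
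$$
\frac{f_p(H)}{f_p(\hat S)}\ge\left(1-\frac2k\right)\frac{(2k)^p}{r^p+1}.
$$
As $k\to\infty$ we have $r/(2k)\to(p+1)^{-1/p}$, so the right side tends to $p+1$. ∎
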